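\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A short proof of posterior consistency for discretely observed jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Koskela, Span\`o and Jenkins on weak posterior consistency for discretely observed jump diffusions with uniformly Lipschitz coefficients.
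An explicit product of linear factors gives consistency of the transition law from each single starting point, and dominated convergence does the rest.
No strong Feller estimate, covering argument or Hellinger supermartingale is needed.
The original statement requires one qualification: it bounds ratios of L\'evy measures without asking that the bound be uniform over the model.
We prove it when the bound is uniform, show by example that it can fail otherwise, and prove that uniformity is unnecessary once one ratio in the prior mass condition is inverted.
\end{abstract}

\section{Introduction}\label{introduction}

A jump diffusion is moved by a drift, by Brownian noise, and by jumps whose law may depend on the current state.
We consider those with unit diffusion coefficient, that is, processes in $\Omega \subseteq \R^d$ which solve
\begin{equation}\label{sde}
dX_t = b(X_t)\,dt + dW_t + \int_{|z| \leq 1} c(X_{t-}, z)\,\tilde N(dt, dz) + \int_{|z| > 1} c(X_{t-}, z)\,N(dt, dz).
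\end{equation}
Here $W$ is a Brownian motion, $M$ is a L\'evy measure on $\R_0^d := \R^d \setminus \{0\}$, and $N$ is an independent Poisson random measure with intensity $dt\,M(dz)$ and compensated version $\tilde N$.
The coefficients are maps $b : \Omega \to \R^d$ and $c : \Omega \times \R_0^d \to \R_0^d$.
Jumps from $x$ have intensity $\nu(x, \cdot)$, the image of $M$ under $c(x, \cdot)$.

Suppose that $\theta = (b, c, M)$ is unknown, and that a stationary solution is recorded at a fixed spacing $\delta > 0$, giving data $Y_i := X_{i\delta}$.
Write $\pi^\theta$ for the stationary density and $p^\theta$ for the transition density over time $\delta$.
A prior $\Pi$ on a parameter set $\Theta$ then has the posterior
\begin{equation}\label{posterior}
\Pi(d\theta \mid Y_{0:n}) \propto \pi^\theta(Y_0) \prod_{i=1}^n p^\theta(Y_{i-1}, Y_i)\,\Pi(d\theta).
\end{equation}
It is called consistent if it concentrates near the true parameter as $n \to \infty$.
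This can fail in infinite dimensional models \citep{DF86}.
Since the densities in \eqref{posterior} are rarely explicit, useful criteria have to be stated in terms of the coefficients.

Such criteria were found for scalar diffusions by \citet{MZ13}, for multidimensional diffusions by \citet{GS14}, and for jump diffusions by \citet{KSJ}, henceforth KSJ.
All three papers use the martingale method of \citet{Walker04}, as adapted to Markov chains by \citet{GT06} and \citet{TG07}.
The proof in KSJ is the only one known to us in the presence of jumps.
After a Kullback--Leibler bound, it takes equicontinuity of the transition operators from a strong Feller estimate of \citet{Wang10}.
It then refers to \citet{MZ13} for two further steps: covering the complement of a neighbourhood by finitely many pieces, and building a supermartingale from the square root of the integrated likelihood of each piece.

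The purpose of this paper is to prove the theorem of KSJ without these three steps.
The simplification comes from working at one starting point at a time.
\begin{enumerate}
\item At a single point, a continuous test function can be replaced by a Lipschitz majorant. Gronwall's inequality then provides all the regularity we need.
\item The parameters which overestimate an expectation at that point are eliminated together by one explicit product of linear factors, using only a first moment bound.
\item Integrating the pointwise result gives consistency, so nothing has to be covered.
\end{enumerate}
Products of this kind are the capital processes of testing by betting \citep{SV01, WR24}.
From \citet{TG07} and \citet{MZ13} we retain the idea of separating parameters on a small set which the chain visits with positive frequency.
Bounding the Kullback--Leibler divergence by Girsanov's theorem and Jensen's inequality also follows \citet{MZ13} and KSJ, and the treatment of the normalising constant is that of \citet{Schwartz65}.

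Section \ref{jump_diff} collects the assumptions on the process and the standard tools.
Section \ref{consistency} states and proves the theorem.
Section \ref{example} shows that one hypothesis of KSJ must be either read as uniform or corrected, and Section \ref{discussion} is a brief discussion.

\section{Jump diffusions}\label{jump_diff}

As in KSJ, we set $c(\cdot, 0) \equiv 0$ and assume that, for some constants $C_1, \ldots, C_4 > 0$,
\begin{gather}
|b(x) - b(y)|^2 + \int |c(x, z) - c(y, z)|^2 M(dz) \leq C_1 |x - y|^2, \label{lip} \\
|c(x, z) - c(x, z')|^2 \leq C_2 |z - z'|^2, \qquad \int_{|z| > 1} |z|^2 M(dz) < \infty, \label{jumps} \\
x \cdot b(x) \leq -C_4 |x|^2 \quad \text{whenever } |x| > C_3. \label{drift}
\end{gather}
These are the conditions under which the inference problem is posed.
They ensure that \eqref{sde} has a unique solution from each $x$, which is Markov and square integrable \citep[Chapter 6]{Applebaum04}.
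The solution has transition densities and a stationary density, and it is ergodic: from every starting point, the law of $X_t$ converges to the stationary law in total variation (\citealp[Theorem 2.1]{Masuda07}; see Section 2 of KSJ).
In particular, the ergodic theorem applies to the stationary chain $(Y_i)$.

We write $\Prb_x^\theta$ and $\E_x^\theta$ for the process started at $x$, omit the subscript under stationarity, and put $P^\theta f(x) := \E_x^\theta f(X_\delta)$.

It is convenient to compensate all jumps, which turns \eqref{sde} into
\begin{equation}\label{compensated}
dX_t = a(X_t)\,dt + dW_t + \int c(X_{t-}, z)\,\tilde N(dt, dz), \qquad a(x) := b(x) + \int_{|z| > 1} c(x, z) M(dz).
\end{equation}
By \eqref{lip} and \eqref{jumps}, $a$ grows at most linearly, and
\begin{equation}\label{second_moment}
\sup_x \int |z|^2 \nu(x, dz) \leq C_2 \int |z|^2 M(dz) < \infty.
\end{equation}
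We say that a process has \emph{characteristics} $(a, \nu)$ if its jump measure has compensator $\nu(X_{t-}, dz)\,dt$, and $X_t - X_0 - \int_0^t a(X_r)\,dr$ is a Brownian motion $W$ plus the compensated sum of the jumps.
We use two textbook results about such a process, where $(a, \nu)$ arises from coefficients as above.

\textbf{Uniqueness.} The starting point and $(a, \nu)$ determine the law of the process \citep[Section III.2c]{JS03}; see also \citet{Kurtz11}.

\textbf{Girsanov's theorem} \citep[Theorem III.3.24]{JS03}.
Let $u(x) \in \R^d$ and $s(x, z) > 0$ be measurable, with $u$ locally bounded, $\log s$ bounded, and $\sup_x \nu(x, \{s(x, \cdot) \neq 1\}) < \infty$.
Then
\begin{equation}\label{density}
\begin{split}
\log Z_t := {}& \int_0^t u(X_r) \cdot dW_r - \frac12 \int_0^t |u(X_r)|^2 dr \\
& + \sum_{r \leq t,\ \Delta X_r \neq 0} \log s(X_{r-}, \Delta X_r) - \int_0^t \! \int (s(X_r, z) - 1)\,\nu(X_r, dz)\,dr
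\end{split}
\end{equation}
defines a positive local martingale $Z$, which is a martingale if $u$ is bounded.
If $\E Z_\delta = 1$, then under the measure with density $Z_\delta$ the process has characteristics $(a + u + \int z (s - 1)\,d\nu,\ s\nu)$ on $[0, \delta]$.

\begin{rmk}\label{convention}
Let $\bar b(x) := a(x) - \int_{|z| > 1} z\,\nu(x, dz)$.
This is the drift when jumps are compensated according to their own size, rather than the size of the mark $z$ in \eqref{sde}.
KSJ write $b$ for both drifts, and the two agree when, for instance, $c(x, z) = z$.
Their Girsanov formula, and hence their prior mass condition, concern $\bar b$: it is $(\bar b, \nu)$ that determines the law.
We keep separate symbols and do not need to assume that $b = \bar b$.
\end{rmk}

\section{Consistency for discrete observations}\label{consistency}

We first recall the parameter space, topology and notion of consistency used by KSJ.

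\begin{defn}\label{model}
Let $\Theta$ be a set of parameters satisfying \eqref{lip}--\eqref{drift} and $M(\{|z| > 1\}) < C_5$, where $C_1$ and $C_5$ are common to all of $\Theta$.
For any two of its members, the measures $\nu(x, \cdot)$ and $\nu'(x, \cdot)$ are required to be equivalent, with
\begin{equation}\label{rn_bounds}
0 < \inf_{x, z} \frac{d\nu'}{d\nu}(x, z) \leq \sup_{x, z} \frac{d\nu'}{d\nu}(x, z) < \infty.
\end{equation}
Moreover, either both are finite for every $x$, or there is a neighbourhood of the origin on which they agree for every $x$.
\end{defn}

As \eqref{posterior} presupposes, the densities are taken to be jointly measurable in $\theta$ and the state variables.

\begin{defn}\label{topology}
Let $\rho$ be a finite measure on $\Omega$ with full support.
Give $\Theta$ the topology generated by the sets
\begin{equation*}
U_{f, \varepsilon}^\theta := \{\theta' \in \Theta : \|P^{\theta'} f - P^\theta f\|_{L^1(\rho)} < \varepsilon\}, \qquad \theta \in \Theta,\ f \in C_b(\Omega),\ \varepsilon > 0.
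\end{equation*}
The posterior is \emph{weakly consistent} at $\theta_0$ if, for each open $U \ni \theta_0$, we have $\Pi(U^c \mid Y_{0:n}) \to 0$ almost surely under $\Prb^{\theta_0}$.
\end{defn}

Such a $U$ contains every point which is topologically indistinguishable from $\theta_0$, so identifiability is not required.

Fix $\theta_0 \in \Theta$, and mark the objects belonging to it with the index $0$.
For $\theta \in \Theta$ put
\begin{equation*}
s_\theta := \frac{d\nu}{d\nu_0}, \qquad v_\theta(x) := \int_{|z| \leq 1} z\,(s_\theta(x, z) - 1)\,\nu_0(x, dz), \qquad \phi(t) := t - 1 - \log t \geq 0.
\end{equation*}
In this notation, the quantity in the prior mass condition of KSJ is
\begin{equation*}
D(\theta) := \int \left\{ \frac12 |\bar b(x) - \bar b_0(x)|^2 + \frac12 |v_\theta(x)|^2 + \int \phi\Big(\frac{1}{s_\theta(x, z)}\Big)\,\nu_0(x, dz) \right\} \pi^0(x)\,dx.
\end{equation*}
Let $D^*(\theta)$ be the same expression with $\phi(s_\theta)$ in place of $\phi(1/s_\theta)$.

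\begin{thm}\label{main}
Let $\Pi$ be a prior on a set $\Theta$ as in Definition \ref{model}.
The posterior is weakly consistent at $\theta_0 \in \Theta$ under either of the following conditions:
\begin{enumerate}
\item[(a)] there is an $R < \infty$ such that $\Pi(D < \varepsilon,\ \sup_{x,z} s_\theta \leq R) > 0$ for all $\varepsilon > 0$;
\item[(b)] $\Pi(D^* < \varepsilon) > 0$ for all $\varepsilon > 0$.
\end{enumerate}
\end{thm}

\begin{rmk}\label{comparison}
Theorem 1 of KSJ asserts consistency throughout $\Theta$ provided that
\begin{equation}\label{ksj}
\Pi(D < \varepsilon) > 0 \quad \text{for all } \varepsilon > 0 \text{ and all } \theta_0 \in \Theta.
\end{equation}
If the bounds \eqref{rn_bounds} are read as uniform over $\Theta$, that theorem is contained in case (a).
If they may depend on the pair, as the wording in KSJ allows, it is false (Section \ref{example}).
Case (b) is then the corrected statement, with no further restriction on $\Theta$.
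\end{rmk}

The proof uses three lemmas about the process.
The first is the classical estimate for two solutions driven by the same noise.

\begin{lem}\label{coupling}
There is a $\kappa < \infty$ such that $\Lip(P^\theta g) \leq e^{\kappa\delta} \Lip(g)$ for all $\theta \in \Theta$ and all bounded Lipschitz functions $g$.
\end{lem}
\begin{proof}
By \eqref{lip} and the Cauchy--Schwarz inequality, $\Lip(a) \leq \sqrt{C_1}(1 + \sqrt{C_5})$.
Hence
\begin{equation}\label{one_sided}
2 (x - y) \cdot (a(x) - a(y)) + \int |c(x, z) - c(y, z)|^2 M(dz) \leq 2\kappa |x - y|^2
\end{equation}
for a $\kappa$ depending only on $C_1$ and $C_5$.
Solve \eqref{compensated} from $x$ and from $y$ with the same $W$ and $N$.
It\^o's formula, \eqref{one_sided} and Gronwall's inequality give $\E |X_\delta^x - X_\delta^y|^2 \leq e^{2\kappa\delta} |x - y|^2$, and the claim follows.
\end{proof}

The second uses the Gaussian barrier familiar from Hopf's maximum principle.

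\begin{lem}\label{support}
Every open ball centred in $\Omega$ has positive mass under $\pi^0$.
\end{lem}
\begin{proof}
Let $y$ be the centre, let $\psi(x) := e^{-k|x - y|^2}$, and let $\mathcal G$ be the generator of the true process.
Since $e^t \geq 1 + t$, we have $\psi(x + z) - \psi(x) - z \cdot \nabla\psi(x) \geq -k |z|^2 \psi(x)$.
Therefore
\begin{equation*}
\frac{\mathcal G \psi(x)}{k\psi(x)} \geq 2k|x - y|^2 - d - 2 a_0(x) \cdot (x - y) - \int |z|^2 \nu_0(x, dz).
\end{equation*}
By \eqref{second_moment} and the linear growth of $a_0$, the right side is positive everywhere outside the ball once $k$ is large.
But $\mathcal G \psi$ is bounded, and $\int \mathcal G \psi(x)\,\pi^0(x)\,dx = 0$ by stationarity.
So $\pi^0$ must charge the ball.
\end{proof}

The third controls the divergence
\begin{equation*}
\KL(\theta) := \E^0 \log \frac{p^0(Y_0, Y_1)}{p^\theta(Y_0, Y_1)},
\end{equation*}
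and shows that the factor $\pi^\theta(Y_0)$ in the likelihood does not vanish.

\begin{lem}\label{entropy}
For each $\theta \in \Theta$ we have $\KL(\theta) \leq 2\delta D^*(\theta)$, and $\pi^\theta(Y_0) > 0$ almost surely under $\Prb^0$.
\end{lem}
\begin{proof}
Put $s := s_\theta$ and $u := a - a_0 - \int z (s - 1)\,d\nu_0 = \bar b - \bar b_0 - v_\theta$.
The mass $\nu_0(x, \{s \neq 1\})$ is bounded in $x$: it is at most $M_0(\R_0^d)$ in the finite case of Definition \ref{model}, and \eqref{second_moment} bounds it in the other case.
Together with \eqref{second_moment} and \eqref{rn_bounds}, this shows that $u$ grows at most linearly.
Define $Z$ by \eqref{density} for the true process under $\Prb_x^0$.

We check that $\E_x^0 Z_\delta = 1$ by the usual non-explosion argument (compare \citealp{CFY05}).
Let $\Q_j$ be the measure given by Girsanov's theorem for $s$ and the bounded function $u \one_{\{|\cdot| \leq j\}}$.
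Under $\Q_j$ the jump kernel is $\nu$, and the drift grows at most linearly, uniformly in $j$.
By \eqref{second_moment} and the inequalities of Doob and Gronwall, the second moment of $X^* := \sup_{t \leq \delta} |X_t|$ under $\Q_j$ is bounded in $j$.
The density of $\Q_j$ equals $Z_\delta$ on $\{X^* \leq j\}$, so $1 \geq \E_x^0 Z_\delta \geq \Q_j(X^* \leq j) \to 1$.

By Girsanov's theorem and uniqueness, $X$ has the law $\Prb_x^\theta$ on $[0, \delta]$ under $Z_\delta \cdot \Prb_x^0$.
Thus $P^\theta(x, \cdot)$ and $P^0(x, \cdot)$ are equivalent, and $\E_x^0[Z_\delta \mid X_\delta] = (p^\theta / p^0)(x, X_\delta)$.
Jensen's inequality and \eqref{density} yield
\begin{equation*}
\E_x^0 \log \frac{p^0}{p^\theta}(x, X_\delta) \leq -\E_x^0 \log Z_\delta = \E_x^0 \int_0^\delta \left\{ \frac12 |u(X_t)|^2 + \int \phi(s(X_t, z))\,\nu_0(X_t, dz) \right\} dt.
\end{equation*}
Integrating against $\pi^0$ and using $\frac12 |u|^2 \leq |\bar b - \bar b_0|^2 + |v_\theta|^2$ proves the first claim.

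Now let $F := \{\pi^\theta = 0\}$.
By invariance of $\pi^\theta$, there is an $x$ with $\Prb_x^\theta(Y_n \in F) = 0$ for all $n$.
The two kernels are equivalent at every point, so $\Prb_x^0(Y_n \in F) = 0$ as well.
Letting $n \to \infty$ gives $\int_F \pi^0 = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $t > 0$,
\begin{equation*}
\phi(t) = \int_1^t \frac{r - 1}{r}\,dr \leq (1 \vee t) \int_1^t \frac{r - 1}{r^2}\,dr = (1 \vee t)\,\phi(1/t).
\end{equation*}
So (a) implies (b), and in either case Lemma \ref{entropy} gives $\Pi(\KL < \varepsilon) > 0$ for all $\varepsilon > 0$.
Almost sure statements below refer to $\Prb^0$.
The posterior is proportional to $L_n(\theta)\,\Pi(d\theta)$, where
\begin{equation*}
L_n(\theta) := \frac{\pi^\theta(Y_0)}{\pi^0(Y_0)} \prod_{i=1}^n \frac{p^\theta(Y_{i-1}, Y_i)}{p^0(Y_{i-1}, Y_i)}.
\end{equation*}

\emph{Step 1: the normalising constant.}
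If $\KL(\theta) < \varepsilon$, then $n^{-1} \log L_n(\theta) \to -\KL(\theta) > -\varepsilon$ almost surely, by the ergodic theorem and because $\pi^\theta(Y_0) > 0$.
By Fubini's theorem, almost surely this holds for $\Pi$-almost all such $\theta$.
Fatou's lemma then gives, for each $\varepsilon > 0$,
\begin{equation}\label{denominator}
e^{n\varepsilon} \int_\Theta L_n\,d\Pi \to \infty \quad \text{almost surely.}
\end{equation}

\emph{Step 2: one starting point.}
Fix $x \in \Omega$, a continuous $f : \Omega \to [0, 1]$ and $\eta > 0$.
Set
\begin{equation*}
m := P^0 f(x) + \eta, \qquad B := \{\theta : P^\theta f(x) > m + \eta\}.
\end{equation*}
We show that $\Pi(B \mid Y_{0:n}) \to 0$ almost surely.

The Lipschitz functions $y \mapsto \sup_{y'} \{f(y') - j|y - y'|\}$ take values in $[0, 1]$ and decrease to $f$ as $j \to \infty$.
So one of them, say $g \geq f$, has $P^0 g(x) < m$, while $P^\theta g(x) > m + \eta$ for all $\theta \in B$.
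By Lemma \ref{coupling} there is an open ball $I$ about $x$ such that
\begin{equation}\label{separation}
P^0 g < m < P^\theta g \quad \text{on } I \cap \Omega, \text{ for all } \theta \in B.
\end{equation}
For small $\lambda > 0$ define the positive quantities
\begin{equation*}
w(y, y') := 1 + \lambda \one_I(y)\,(m - g(y')), \qquad S_n := \prod_{i=1}^n w(Y_{i-1}, Y_i).
\end{equation*}
The number $\gamma := \E^0 \log w(Y_0, Y_1)$ vanishes at $\lambda = 0$.
Its derivative there is $\int_I (m - P^0 g)\,\pi^0$, which is positive by \eqref{separation} and Lemma \ref{support}.
Fix $\lambda$ so small that $\gamma > 0$.
By the ergodic theorem, $n^{-1} \log S_n \to \gamma$ almost surely.

For $\theta \in B$, on the other hand, \eqref{separation} gives $\int w(y, y')\,p^\theta(y, y')\,dy' \leq 1$ for every $y$.
Hence $\E^\theta S_n \leq 1$, and
\begin{equation*}
\E^0 \left[ S_n \int_B L_n\,d\Pi \right] \leq \int_B \E^\theta S_n\,\Pi(d\theta) \leq 1.
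\end{equation*}
By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation*}
\int_B L_n\,d\Pi \leq \frac{n^2}{S_n} \leq e^{-n\gamma/2} \quad \text{for all large } n.
\end{equation*}
The claim now follows from \eqref{denominator} with $\varepsilon = \gamma/2$.

\emph{Step 3: integration over starting points.}
Apply Step 2 to $f$ and to $1 - f$, with $\eta = 1, \frac12, \frac13, \ldots$.
For each $x$ this gives
\begin{equation*}
r_n(x) := \int_\Theta |P^\theta f(x) - P^0 f(x)|\,\Pi(d\theta \mid Y_{0:n}) \to 0 \quad \text{almost surely.}
\end{equation*}
By Fubini's theorem, almost surely $r_n(x) \to 0$ for $\rho$-almost every $x$.
Since $r_n \leq 1$, Markov's inequality and dominated convergence show that
\begin{equation*}
\Pi\big( (U_{f, \varepsilon}^{\theta_0})^c \mid Y_{0:n} \big) \leq \frac1\varepsilon \int r_n\,d\rho \to 0 \quad \text{almost surely.}
\end{equation*}
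An affine change of $f$ extends this to all $f \in C_b(\Omega)$.
By the triangle inequality, every neighbourhood of $\theta_0$ contains a finite intersection of sets $U_{f, \varepsilon}^{\theta_0}$, and the theorem follows.
\end{proof}

\section{An inconsistent prior}\label{example}

The bound $R$ in case (a) cannot be omitted.
The reason is that $D$ barely penalises extra jumps placed where $\nu_0$ has little mass.

\begin{prop}\label{counterexample}
There are a set $\Theta$ as in Definition \ref{model} and a prior on $\Theta$ satisfying \eqref{ksj} whose posterior is not weakly consistent at some $\theta_0 \in \Theta$.
\end{prop}
\begin{proof}
Take $\Omega = \R$, $b(x) = -x$ and $c(x, z) = z$, so that $\bar b = b$.
Let $\Theta = \{\theta_0, \theta_1, \ldots\}$ correspond to the L\'evy measures
\begin{equation*}
M_0(dz) := \one_{[2, 3]}(z)\,dz, \qquad M_k(dz) := M_0(dz) + k \one_{[2, 2 + 1/k]}(z)\,dz \quad (k \geq 1).
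\end{equation*}
These have mass at most $2$ and every pair satisfies \eqref{rn_bounds}, so Definition \ref{model} holds with $C_1 = 1$ and $C_5 = 3$.
Give $\theta_k$ prior mass $2^{-k}$ for $k \geq 1$.
Condition \eqref{ksj} is trivial when the true parameter is one of these atoms.
It also holds at $\theta_0$, because
\begin{equation*}
D(\theta_k) = \frac1k\,\phi\Big(\frac{1}{k + 1}\Big) \leq \frac{\log(k + 1)}{k} \to 0.
\end{equation*}

The equation is linear, so from any starting point $X_\delta$ under $\theta_k$ is distributed as $X_\delta$ under $\theta_0$ plus an independent, nonnegative contribution of the extra jumps.
These jumps arrive at rate $1$, so their contribution is at least $2e^{-\delta}$ with probability $1 - e^{-\delta}$.
For $f = \arctan$ and all $k \geq 1$ it follows that
\begin{equation*}
P^{\theta_k} f(x) - P^{\theta_0} f(x) \geq (1 - e^{-\delta})\,\E_x^{\theta_0}\big[ f(X_\delta + 2e^{-\delta}) - f(X_\delta) \big] =: q(x) > 0.
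\end{equation*}
With $\varepsilon := \int q\,d\rho$ we get $U_{f, \varepsilon}^{\theta_0} = \{\theta_0\}$.
This neighbourhood has prior mass zero, and hence posterior mass zero for every $n$.
\end{proof}

In this example $D^*(\theta_k) = 1 - k^{-1} \log(k + 1) \geq 1 - \log 2$, so condition (b) fails, as it must.
The discrepancy arises in the proof of Lemma 2 of KSJ, where a jump integral compensated by $\nu$ is treated as a martingale under the true law, whose compensator is $\nu_0$.
It is harmless whenever the prior mass condition is checked by making $s_\theta$ uniformly close to $1$, which is the approach of their Corollary 1.

\section{Discussion}\label{discussion}

We have reduced weak consistency to a statement about a single starting point, where a first moment bound suffices.
The argument gives slightly more than was asked.
Step 2 shows that $P^\theta f(x)$ is estimated consistently at every $x$, with exponential decay of the posterior mass of any fixed deviation.
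Also, uniformity of $C_1$ and $C_5$ enters only through \eqref{one_sided}.
Theorem \ref{main} therefore remains true if these constants vary over $\Theta$, provided that this one-sided inequality holds with a common $\kappa$.

Two limitations of the earlier work remain.
The ball in \eqref{separation} must serve all of $B$ at once, so the method still needs some uniform regularity and does not cover general Gaussian priors.
The exponent $\gamma$ depends on the test function and the starting point, and we obtain no contraction rate for the coefficients themselves.

\end{document}
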